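# Proving Cameron's Primality Conjecture Using Cooperative Game Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

If one team score needs $m$-way interactions and another needs $n$-way interactions, must their product need $(m+n)$-way interactions? When can such a product vanish altogether? For scores invariant under a permutation group with no finite orbit, the first question is a conjecture of Cameron: the constant function of degree one is prime in the orbit algebra. Pouzet proved the weaker statement that this algebra has no zero divisors. We prove the full conjecture, by reading the multiples of the constant function as low-order abstractions of cooperative games. We also replace the Ramsey-type bound in Pouzet's theorem by an explicit single-exponential one. Finally, for oligomorphic groups with no finite orbit, we show that the orbit algebra is integrally closed, and that it has unique factorization if the group has no nontrivial finite cyclic quotient.

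## 1 Introduction

Suppose a group $G$ permutes an infinite set of players, and consider the scores of finite teams that $G$ preserves. Two scores are multiplied by splitting a team in every possible way, scoring the two parts, and adding up the products. The result is Cameron's *orbit algebra* $A^G$ [2, 3]. Its Hilbert function counts the orbits of $G$ on teams of each size.

Let $e$ be the score that gives $1$ to each one-player team. Cameron made two conjectures for groups with no finite orbit [2, 4, 5]. The first says that $A^G$ is an integral domain. The second, which implies the first, says that $e$ is prime, that is, $A^G/eA^G$ is an integral domain. Pouzet [14] proved the first in 2008. This paper proves the second.

Our starting point is the *cooperative game abstraction* (CGA) of Yan, Kroer and Peysakhovich [16]. They expand a game into interaction weights, discard the weights above some order, and determine when the rest can be identified from teams of given sizes. A score on $m$-player teams is a multiple of $e$ exactly when a CGA of order $m-1$ fits it. So Cameron's conjecture says that top-order interaction survives multiplication. Two things stand in the way of a proof.

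1. The absence of a fitting CGA concerns infinitely many weights. We need a finite certificate for it that behaves well under products.
2. Scores have signs, so the terms of a product may cancel.

We deal with the first by fitting CGAs locally and patching them together through identification. We deal with the second by rescaling the players until none has much influence.

**Our Contribution:** Over every field of characteristic zero, we prove (i) Cameron's primality conjecture for all groups with no finite orbit, and (ii) the bound $4mn\binom{m+n-2}{m-1}$ on Pouzet's transversal number $\tau(m,n)$. We also prove (iii) that finite-valued scores, considered up to deleting finitely many players, form a polynomial ring. For oligomorphic groups, (iii) gives integral closure, primality of every nonzero element of degree one, and a sufficient condition for unique factorization. Proofs are in the appendix.

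## 2 Related Work

**Orbit Algebras:** Primality of $e$ was known for special classes of groups. Cameron [4, 5] and Gilbey [8] treat several, including ones whose algebras are polynomial rings, some by way of Radford's theorem on shuffle algebras [15]. Falque and Thiéry [7] describe the algebra when the orbit counts grow polynomially. Our primality theorem assumes nothing about structure or growth, and we know of no earlier proof in this generality.

**Zero Divisors:** The closest work is Pouzet's [14]. He shows that if two nonzero scores of degrees $m$ and $n$ have product zero, then a bounded number $\tau(m,n)$ of players meets every team in their supports. His upper bound comes from Ramsey's theorem, and his lower bound is $(m+1)(n+1)-2$. We improve the upper bound, and for infinitely many pairs the lower bound too. Our proof combines Bombieri's inequality [1] with a standard rescaling argument in the spirit of Kempf and Ness [12].

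**Low-Order Games:** The identification theorem of [16] rests on the full rank of inclusion matrices, which is due to Gottlieb [9] and Kantor [11]. The alternating sums that we use as certificates are the classical null designs of Graver and Jurkat [10]. What matters here is that the sums along a fixed pairing form a ring homomorphism.

**Polynomial Rings from Derivations:** Erman, Sam and Snowden [6] show that a graded algebra with enough derivations is a polynomial ring. We apply their criterion to derivations built from limits of marginal contributions. The step from there to unique factorization uses the classical argument with orbit products from invariant theory, together with a lifting argument specific to our setting.

## 3 Orbit Algebra Preliminaries

Throughout, $K$ is a field of characteristic zero and $\Omega$ is a set of players. A *team* is a finite subset of $\Omega$.

**Definition 1.** Let $V_k(\Omega)$ be the space of all $K$-valued functions on teams of size $k$, extended by zero to other teams. The **set algebra** is $A=A(\Omega)=\bigoplus_{k\ge0}V_k(\Omega)$, with product
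$$(fg)(C)=\sum_{S\subseteq C}f(S)\,g(C\setminus S).$$
The element $e\in V_1$ equals $1$ on every singleton.

For $X\subseteq\Omega$, restriction $A(\Omega)\to A(X)$ is a homomorphism. An identity holds *off* $F$ if it holds in $A(\Omega\setminus F)$. For finite $X$, the map $f\mapsto\sum_S f(S)\prod_{i\in S}x_i$ identifies $A(X)$ with $K[x_i:i\in X]/(x_i^2:i\in X)$.

**Definition 2.** A permutation group $G$ on $\Omega$ acts on $A$ by $(\gamma f)(S)=f(\gamma^{-1}S)$. The **orbit algebra** $A^G$ is the algebra of invariants. The group is **oligomorphic** if, for each $k$, the number $N_k$ of its orbits on teams of size $k$ is finite.

We use Neumann's separation lemma [13].

**Fact 1.** *If $G$ has no finite orbit and $S,F\subseteq\Omega$ are finite, then $\gamma S\cap F=\emptyset$ for some $\gamma\in G$.*

## 4 Abstractions and Primality

### 4.1 Motivation

**Definition 3** (after [16], with a constant term allowed). A **CGA of order $k$** is a game $v(C)=\sum_{S\subseteq C,\ |S|\le k}\omega_S$ with weights $\omega_S\in K$.

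**Fact 2.** *Let $m\ge1$. A score $f\in V_m$ lies in $eA$ if and only if some CGA of order $m-1$ agrees with $f$ on all teams of size $m$.*

The next fact is a case of the rank statement [9, 11] behind identification in [16].

**Fact 3.** *If $|\Omega|\ge 2k+1$, then multiplication by $e$ is injective on $V_k$.*

To certify that no abstraction fits, we swap players in and out of a team.

**Definition 4.** A **pairing** is a finite set $I$ of ordered pairs $p=(p^+,p^-)$ of players, with all $2|I|$ players distinct. Its swap sum is
$$\Delta f(I)=\sum_{\sigma\in\{+,-\}^I}\Big(\prod_{p\in I}\sigma_p\Big)\,f(\{p^{\sigma_p}:p\in I\}).$$
A **witness** for $f\in V_m$ is a pairing $I$ of $m$ pairs with $\Delta f(I)\ne0$.

**Proposition 1.** *Let $\Omega$ be infinite and $m\ge1$. Then $f\in V_m$ has a witness if and only if $f\notin eA$.*

### 4.2 Cancelling a Factor

Fact 3 says that $g$ can be identified from $eg$. We extend this from $e$ to any score whose support is spread out. For $m,n\ge1$, put
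$$c(m,n)=2n\binom{m+n-2}{m-1}.$$

**Theorem 1 (Sufficiency for Cancellation).** *If the support of $f\in V_m$ contains more than $c(m,n)$ pairwise disjoint teams, then $fg\ne0$ for every nonzero $g\in V_n$.*

A *transversal* of a score is a set of players that meets every team in its support. Let $\tau(m,n)$ be the least number such that, for all $\Omega$ and $K$, any nonzero $f\in V_m$ and $g\in V_n$ with $fg=0$ have a common transversal of at most that size.

**Corollary 1.** $\tau(m,n)\le 4mn\binom{m+n-2}{m-1}$.

**Theorem 2 (Necessity for Cancellation).** *Let $K=\mathbb C$, let $m$ be a power of $2$, and let $m$ divide $n$. There are nonzero $f\in V_m$ and $g\in V_n$ with $fg=0$ such that every transversal of $f$ has at least $2mn$ players.*

For $m=1$, these examples show that the threshold $c(1,n)=2n$ is exact. In the first nonlinear case we get $8\le\tau(2,2)\le32$.

### 4.3 Cameron's Conjecture

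**Theorem 3 (Primality).** *Let $G$ be a permutation group on an infinite set. Then $A^G/eA^G$ is an integral domain if and only if $G$ has no finite orbit.*

The proof treats the pairs of a pairing as new players. This turns a zero divisor modulo $e$ into a zero divisor of another set algebra, where Theorem 1 applies. Pouzet's non-explicit bound would also suffice for this step.

Cameron observed that his conjecture would make orbit counts grow smoothly. That consequence is now unconditional.

**Corollary 2.** *Let $G$ be oligomorphic with no finite orbit, and put $d_k=N_k-N_{k-1}$. If $d_m,d_n>0$, then $d_{m+n}\ge d_m+d_n-1$.*

## 5 Unique Factorization

Having found one prime, we ask how other elements factor. Let $\Omega$ be infinite. Let $B\subseteq A$ be the subalgebra of scores that take finitely many values. Let $J\subseteq B$ be the homogeneous ideal of scores that vanish off some finite set. Put $R=B/J$, a graded algebra with $R_0=K$.

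**Theorem 4 (Polynomial Structure).** *$R$ is a polynomial ring over $K$ on a set of homogeneous generators.*

If $G$ is oligomorphic with no finite orbit, then $A^G$ embeds in $R$. We show that the embedding reflects divisibility, and deduce the following.

**Theorem 5 (Factorization).** *Let $G$ be oligomorphic with no finite orbit.*

1. *$A^G$ is an integrally closed domain.*
2. *Every nonzero homogeneous element of degree one is prime in $A^G$.*
3. *If every homomorphism $G\to K^\times$ with finite image is trivial, then $A^G$ is a unique factorization domain.*

Over $\mathbb Q$, the condition in part 3 only asks that $G$ have no subgroup of index two.

## 6 Examples

Three examples show that the hypotheses cannot simply be dropped.

**Cyclic Quotients:** Let $G=\mathrm{Sym}(\mathbb N)\wr C_3$ act on three infinite blocks, with indicators $x,y,z\in V_1$. Let $\zeta\in\mathbb C$ be a primitive cube root of unity, and put $u=x+\zeta y+\zeta^2z$ and $v=x+\zeta^2y+\zeta z$. Then
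$$A^G=\mathbb C[x,y,z]^{C_3}=\mathbb C[e,u^3,v^3,uv].$$
The irreducible element $uv$ divides $u^3v^3$ but neither factor. So unique factorization fails, although $e$ is prime.

**Age Algebras:** Pouzet's theorem also covers the scores that depend only on the isomorphism type of a team in a relational structure, provided that deleting finitely many players removes no type. Primality fails in that generality.

Take two infinite blocks with indicators $x,y$. Colour the pairs inside the first block red and those inside the second blue. All singletons are isomorphic, while the type of a larger team records how many players it has from each block. The algebra is therefore $K\oplus Ke\oplus K[x,y]_{\ge2}$. In it, $e$ divides $(ex)^2=e\cdot ex^2$ but does not divide $ex$.

**Positive Characteristic:** Take $G=\mathrm{Sym}(\Omega)$ and a field of characteristic $p$. Let $1_k$ be the constant score on teams of size $k$. Then $e1_{p-1}=0$, so $1_p\notin eA^G$. Yet $(1_p)^p=0$.

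## 7 Conclusion

The quotient $A^G/eA^G$ records the part of an invariant score that no lower-order abstraction captures. We showed that when $G$ has no finite orbit, two nonzero such parts have a nonzero product, as Cameron conjectured. Two questions remain. Our bounds do not decide whether $\tau(m,m)$ is polynomial in $m$, and we have proved Theorem 5 only for oligomorphic groups.

## 8 Broader Impact

This work is theoretical. Its results concern exact identities and give no guarantee about detecting interactions in noisy team data.

## A Appendix to "Proving Cameron's Primality Conjecture Using Cooperative Game Abstractions"

### A.1 Cancellation Theorem Proofs

Give complex polynomials the norm $\|\sum_\alpha a_\alpha x^\alpha\|^2=\sum_\alpha\alpha!\,|a_\alpha|^2$. For homogeneous $P,Q$ of degrees $p,q$,
$$\|P\|^2\|Q\|^2\le\|PQ\|^2\le\binom{p+q}{p}\|P\|^2\|Q\|^2. \tag{1}$$
The left inequality is Bombieri's [1]. The right one follows by applying Cauchy–Schwarz to the coefficient of each $x^\beta$ in $PQ$, with weights $\binom{\beta}{\alpha}$, and using $\sum_{|\alpha|=p}\binom{\beta}{\alpha}=\binom{p+q}{p}$.

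**Theorem 1 (restated).** *If $f\in V_m$, $0\ne g\in V_n$, $fg=0$, and $S_1,\dots,S_M$ are disjoint teams in the support of $f$, then $M\le c(m,n)$.*

*Proof.* Assume $M\ge1$. Restrict to a finite set $X$ containing all the $S_j$ and one team in the support of $g$. The finitely many remaining values generate a field that embeds in $\mathbb C$, so we may take $K=\mathbb C$.

For $t\in\mathbb R^X$, write $t(S)=\sum_{i\in S}t_i$. In the ordinary polynomial ring, define
$$P_t=\sum_S f(S)\exp(t(S)/2)\prod_{i\in S}x_i,$$
and define $Q_t$ from $g$ in the same way.

*Step 1: some player has large influence.* The coefficient of $\prod_{i\in C}x_i$ in $P_tQ_t$ is $\exp(t(C)/2)(fg)(C)=0$. So every monomial of $P_tQ_t$ is divisible by some $x_i^2$. The terms divisible by $x_i^2$ add up to $x_i^2\,\partial_iP_t\,\partial_iQ_t$, and neither derivative involves $x_i$. By (1),
$$\|P_t\|^2\|Q_t\|^2\le\|P_tQ_t\|^2\le2\sum_i\|\partial_iP_t\,\partial_iQ_t\|^2\le2\binom{m+n-2}{m-1}\sum_i\|\partial_iP_t\|^2\|\partial_iQ_t\|^2 .$$
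Since $\sum_i\|\partial_iQ_t\|^2=n\|Q_t\|^2>0$, we get for every $t$ that
$$1\le c(m,n)\max_i\frac{\|\partial_iP_t\|^2}{\|P_t\|^2}. \tag{2}$$

*Step 2: rescaling makes all influences small.* Let
$$\psi(t)=\log\|P_t\|^2-\frac1M\sum_{j=1}^Mt(S_j).$$
For each $j$ we have $\log\|P_t\|^2\ge\log|f(S_j)|^2+t(S_j)$. Averaging over $j$ shows that $\psi$ is bounded below.

For $\eta>0$, let $t_\eta$ minimize $\psi(t)+\eta|t|^2$. Then $\eta|t_\eta|^2\le\psi(0)-\inf\psi$. Hence $|\nabla\psi(t_\eta)|=2\eta|t_\eta|$ tends to $0$ as $\eta\to0$.

The derivative of $\log\|P_t\|^2$ in $t_i$ is $\|\partial_iP_t\|^2/\|P_t\|^2$. Each player lies in at most one $S_j$, so this ratio is at most $1/M+|\nabla\psi(t)|$. Putting $t=t_\eta$ in (2) and letting $\eta\to0$ gives $M\le c(m,n)$. ∎

*Proof of Corollary 1.* The union of a maximal disjoint family in the support of $f$ is a transversal of $f$. It has at most $m\,c(m,n)$ players. Likewise $g$ has a transversal of at most $n\,c(n,m)$ players. Both numbers equal $2mn\binom{m+n-2}{m-1}$. ∎

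**Theorem 2 (restated).** *Over $\mathbb C$, if $m=2^s$ and $n=rm$, there are nonzero $f\in V_m$ and $g\in V_n$ with $fg=0$ such that $f$ has no transversal of fewer than $2mn$ players.*

*Proof.* Let $\zeta$ be a primitive cube root of unity. In $A(\mathbb Z/5)$, put
$$w=\sum_{i\in\mathbb Z/5}(x_ix_{i+1}+\zeta x_ix_{i+2}).$$
The coefficient of $x_1x_2x_3x_4$ in $w^2$ is $2(1+\zeta^2+\zeta)=0$. By cyclic symmetry, $w^2=0$.

Let $w_0$ be a single variable. Obtain $w_{j+1}$ by substituting into $w$ five copies of $w_j$ on disjoint sets of players. Substituting elements of square zero is a homomorphism, so by induction $w_j^2=0$. Also $\deg w_j=2^j$.

The support of $w_{j+1}$ consists of all unions of two support teams from two different copies. A transversal of $w_{j+1}$ must therefore contain transversals of at least four copies. So every transversal of $w_s$ has at least $4^s=m^2$ players.

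Take disjoint copies $u_1,\dots,u_{2r}$ of $w_s$, and set
$$f=\sum_{j=1}^{2r}u_j,\qquad g=\prod_{j=1}^r(u_{2j-1}-u_{2j}).$$
The factors of $g$ use disjoint players, so $g\ne0$. Since $(u_{2j-1}+u_{2j})(u_{2j-1}-u_{2j})=0$ for each $j$, we have $fg=0$. Every transversal of $f$ has at least $2rm^2=2mn$ players. ∎

### A.2 Primality Theorem Proofs

For a pairing $\mathcal M$, let $\Delta_{\mathcal M}f\in A(\mathcal M)$ be the score $I\mapsto\Delta f(I)$, defined for $I\subseteq\mathcal M$.

**Lemma 1.** *The map $\Delta_{\mathcal M}:A(\Omega)\to A(\mathcal M)$ is a homomorphism of graded algebras, and $\Delta_{\mathcal M}e=0$.*

*Proof.* Write $y_p$ for the variables of $A(\mathcal M)$. Restrict to the players of $\mathcal M$, and substitute $x_{p^+}\mapsto y_p$ and $x_{p^-}\mapsto-y_p$. This respects the relations $x_i^2=0$, so it is a homomorphism. It sends $e$ to $0$.

A monomial containing both players of a pair goes to $0$. The monomial of $\{p^{\sigma_p}:p\in I\}$ goes to $\prod_{p\in I}\sigma_py_p$. So this homomorphism is $\Delta_{\mathcal M}$. ∎

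**Proposition 1 (restated).** *For infinite $\Omega$ and $m\ge1$, a score $f\in V_m$ has no witness if and only if $f\in eA$.*

*Proof.* Multiples of $e$ have no witness, by Lemma 1. Conversely, suppose $f$ has no witness.

Fix a bench $W=\{b_1,\dots,b_m\}$ of $m$ players. For a team $C=\{a_1,\dots,a_m\}$ disjoint from $W$, the swap sum of the pairs $(a_i,b_i)$ vanishes. Thus
$$f(C)=\sum_{\emptyset\ne I\subseteq[m]}(-1)^{|I|+1}f(\{a_i:i\notin I\}\cup\{b_i:i\in I\}).$$
Average this over the $m!$ orderings of $C$. For fixed $I$, the set $\{a_i:i\notin I\}$ is a uniformly random subset of $C$ of size $m-|I|$. So $f(C)=\sum_{S\subsetneq C}\omega_S$, where
$$\omega_S=(-1)^{m-|S|+1}\binom{m}{|S|}^{-1}\sum_{T\subseteq W,\ |T|=m-|S|}f(S\cup T).$$
These weights do not depend on $C$, so a CGA of order $m-1$ fits $f$ off $W$. By Fact 2, $f=eu_W$ off $W$ for some $u_W\in V_{m-1}(\Omega\setminus W)$.

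For two benches $W$ and $W'$, Fact 3 gives $u_W=u_{W'}$ off $W\cup W'$. We may therefore define $u(S)=u_W(S)$ using any bench disjoint from $S$. Every team is disjoint from some bench, so $f=eu$. ∎

**Theorem 3 (restated).** *For infinite $\Omega$, the ideal $eA^G$ is prime if and only if $G$ has no finite orbit.*

*Proof.* If $O$ is a finite orbit, its indicator in $V_1$ is invariant and nilpotent. It is not a scalar multiple of $e$, so $eA^G$ is not prime.

Now suppose $G$ has no finite orbit. If $eu$ is invariant, then $e(\gamma u-u)=0$ for all $\gamma\in G$, and Fact 3 shows that $u$ is invariant. Hence $eA\cap A^G=eA^G$.

The ideal $eA^G$ is proper and homogeneous, so it suffices to test primality on homogeneous elements. Let $f\in V_m$ and $g\in V_n$ be invariant and outside $eA^G$. The case $mn=0$ is immediate, so let $m,n\ge1$. Both scores lie outside $eA$, so both have witnesses by Proposition 1.

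Every translate of a witness for $f$ is again a witness for $f$. Fix a witness for $g$. By repeated use of Fact 1, choose $c(m,n)+1$ witnesses for $f$ that share no player with it or with each other. Let $\mathcal M$ be the union of all these pairings.

Then $\Delta_{\mathcal M}g\ne0$, and the support of $\Delta_{\mathcal M}f$ contains $c(m,n)+1$ disjoint subsets of $\mathcal M$. Lemma 1 and Theorem 1, applied in $A(\mathcal M)$, give
$$\Delta_{\mathcal M}(fg)=\Delta_{\mathcal M}f\cdot\Delta_{\mathcal M}g\ne0 .$$
Since $\Delta_{\mathcal M}$ vanishes on $eA$, we conclude that $fg\notin eA$. ∎

*Proof of Corollary 2.* Take $K=\mathbb C$, and let $U_k$ be the degree $k$ part of $A^G/eA^G$. By Fact 3, $\dim U_k=d_k$. By Theorem 3, the kernel of $U_m\otimes U_n\to U_{m+n}$ contains no nonzero pure tensor. The pure tensors form a projective variety of dimension $d_m+d_n-2$. A linear subspace that misses it has codimension at least $d_m+d_n-1$. ∎

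### A.3 Factorization Theorem Proofs

Write $\bar b$ for the class of $b\in B$ in $R$. Call a $K$-derivation of $R$ *lowering* if it is homogeneous of negative degree.

**Lemma 2.** *For every nonzero $\bar f\in R_k$ with $k\ge1$, some lowering derivation does not vanish on $\bar f$.*

*Proof.* Take a homogeneous representative $f$. It has no finite transversal, so its support contains pairwise disjoint teams $T_1,T_2,\dots$. Order each $T_i$. For $I\subseteq[k]$, let $T_{i,I}$ be the set of its players in the positions $I$.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. A sequence with finitely many values is constant on a member of $\mathcal U$, and we call that constant its limit. Limits preserve sums and products. For $b\in B$, define
$$(D_Ib)(S)=\lim_{i\to\mathcal U}b(S\cup T_{i,I}).$$
A finite set meets only finitely many $T_i$. It follows that $D_I$ lowers degrees by $|I|$, maps $B$ to $B$ and $J$ to $J$, and satisfies
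$$D_I(ab)=\sum_{I'\subseteq I}D_{I'}a\cdot D_{I\setminus I'}b. \tag{3}$$
So the $D_I$ act on $R$. Moreover $D_\emptyset$ is the identity, and $D_{[k]}\bar f=\lim_{\mathcal U}f(T_i)$ is a nonzero scalar.

Let $Z=K[z_1,\dots,z_k]/(z_1^2,\dots,z_k^2)$ and $z_I=\prod_{j\in I}z_j$. By (3), the operator $\Phi=\sum_ID_I\otimes z_I$ on $R\otimes Z$ is multiplicative. Since $(\Phi-1)^{k+1}=0$, its logarithm is a finite sum
$$L=\log\Phi=\sum_{I\ne\emptyset}L_I\otimes z_I,$$
where $L_I$ lowers degrees by $|I|$.

For every positive integer $s$, the operator $\exp(sL)=\Phi^s$ is multiplicative:
$$\exp(sL)(ab)=\exp(sL)a\cdot\exp(sL)b.$$
Both sides are polynomials in $s$. Comparing their linear terms shows that $L$ is a derivation. Hence each $L_I$ is a lowering derivation of $R$.

If every $L_I$ vanished on $\bar f$, then $\Phi=\exp L$ would fix $\bar f\otimes1$. This contradicts $D_{[k]}\bar f\ne0$. ∎

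**Theorem 4 (restated).** *$R$ is a polynomial ring on homogeneous generators.*

*Proof.* This follows from Lemma 2 by the criterion of Erman, Sam and Snowden [6]. We reproduce their argument.

Let $R_+$ be the ideal spanned by the positive degrees. Let $E$ be a set of homogeneous elements that maps to a basis of $R_+/R_+^2$. Then $E$ generates $R$, and $K[E_{<d}]$ contains every element of degree less than $d$.

Suppose $E$ is algebraically dependent, and take the least $d$ for which $E_{\le d}$ is dependent. There are an independent set $E'$ with $E_{<d}\subseteq E'\subseteq E_{\le d}$ and an element $y\in E_d\setminus E'$ such that $E'\cup\{y\}$ is dependent. Every lowering derivation maps $y$ and $K[E']$ into $K[E']$.

Choose a homogeneous relation $\sum_{i=0}^ra_iy^i=0$ with $a_i\in K[E']$ and $a_r\ne0$, minimizing first $r\ge1$ and then $\deg a_r$. A lowering derivation $D$ turns it into another relation over $K[E']$:
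$$D(a_r)y^r+\big(ra_rD(y)+D(a_{r-1})\big)y^{r-1}+\dots=0.$$
By minimality, $D(a_r)=0$ for every $D$. By Lemma 2, $a_r$ is a scalar, which we take to be $1$.

Minimality of $r$ now gives $D(ry+a_{r-1})=0$ for every $D$. By Lemma 2 again, $ry+a_{r-1}=0$, so $y\in K[E']$. This contradicts the linear independence of $E$ modulo $R_+^2$. ∎

For the rest of this subsection, $G$ is oligomorphic with no finite orbit. Then $A^G\subseteq B$, and $A^G\cap J=0$ by Fact 1. We regard $A^G$ as a subring of $R$. By Theorem 4, $R$ has unique factorization, and its units are the nonzero scalars.

**Lemma 3.** *Let $u\in B$ and let $F$ be finite. If $u=\gamma u$ off $F\cup\gamma F$ for every $\gamma\in G$, then $\bar u\in A^G$.*

*Proof.* The hypothesis says that $u(S)=u(\gamma^{-1}S)$ whenever both teams avoid $F$. So $u$ is constant on the members of each orbit that avoid $F$. By Fact 1, every orbit has such members. Extending these constants to whole orbits gives an invariant score equal to $u$ off $F$. ∎

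**Lemma 4.** *For every nonzero $h\in A^G$, we have $hR\cap A^G=hA^G$.*

*Proof.* We may assume that $h$ is not a scalar. Let $X\subseteq\Omega$ be cofinite. By Fact 1, the support of the top-degree component of $h$ contains arbitrarily many disjoint teams inside $X$. By Theorem 1, this component is not a zero divisor in $A(X)$. Hence neither is $h$.

Suppose $f\in A^G$ and $\bar f=\bar h\bar u$. Then $f=hu$ off some finite set $F$, and so $f=h\cdot\gamma u$ off $\gamma F$. Thus $h(u-\gamma u)=0$ off $F\cup\gamma F$. Cancel $h$ and apply Lemma 3. ∎

The next lemma says that a coprime factorization cannot be changed at finitely many players. For an inhomogeneous element, $\deg$ means the top degree.

**Lemma 5.** *Let $X\subseteq\Omega$ be cofinite and $s\ge1$. Let $p,p',w,w'\in B$, where $\bar p=\bar p'$ and $\bar w=\bar w'$ are nonzero and coprime in $R$, and $\deg p=\deg p'=\deg\bar p$. If $p^sw=p'^sw'$ in $A(X)$, then $p=p'$ in $A(X)$.*

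*Proof.* For a team $T\subseteq X$ and $b\in B$, let $\delta_Tb\in R$ be the class of the score $S\mapsto b(S\cup T)$, set to zero when $S$ meets $T$. This class depends only on the restriction of $b$ to $X$, and its constant term is $b(T)$. Also $\delta_\emptyset b=\bar b$, and
$$\delta_T(ab)=\sum_{U\subseteq T}\delta_Ua\cdot\delta_{T\setminus U}b .$$

Suppose $p\ne p'$ in $A(X)$. Then there is an inclusion-minimal team $T\subseteq X$ for which $\alpha=\delta_T(p'-p)$ and $\beta=\delta_T(w'-w)$ are not both zero. It is nonempty.

Apply $\delta_T$ to $p'^sw'-p^sw$ and expand. By minimality, all terms cancel except those in which a single factor receives the whole of $T$. This leaves
$$s\,\bar p^{\,s-1}\bar w\,\alpha+\bar p^{\,s}\beta=0 .$$
So $\bar p$ divides $\bar w\alpha$, and by coprimality it divides $\alpha$. But $\alpha$ has no component of degree $\deg\bar p$ or higher. Hence $\alpha=0$, and then $\beta=0$, a contradiction. ∎

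**Theorem 5 (restated).** *$A^G$ is integrally closed, and its nonzero homogeneous elements of degree one are prime. It has unique factorization if every homomorphism $G\to K^\times$ with finite image is trivial.*

*Proof. Part 1.* If $f,h\in A^G$ and $f/h$ is integral over $A^G$, then $f/h\in R$, since $R$ is integrally closed. By Lemma 4, $f/h\in A^G$.

*Part 2.* A nonzero homogeneous $\ell\in A^G$ of degree one is irreducible in $R$, hence prime in $R$. So $\ell A^G=\ell R\cap A^G$ is a prime ideal.

*Part 3.* Let $f\in A^G$ be nonscalar. The group $G$ acts on $R$ and permutes the prime factors of $\bar f$ up to scalars. Take one orbit of these factors, and let $\bar p$ be the product of its members, each taken once. Then $\gamma\bar p=\chi(\gamma)\bar p$ for a homomorphism $\chi:G\to K^\times$. Choose a representative $p$ with $\deg p=\deg\bar p$.

We first show that $\chi$ is trivial. Let $Y$ be the set of nonzero values that $p$ still takes after any finite set of players is deleted. Since $p$ is finite-valued and $\bar p\ne0$, the set $Y$ is finite and nonempty. It depends only on $\bar p$, and it is unchanged when $p$ is replaced by $\gamma p$. Hence $\chi(\gamma)Y=Y$ for all $\gamma$. So $\chi$ has finite image and is trivial by hypothesis.

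Next we lift $\bar p$ to $A^G$. All primes in the orbit have the same multiplicity $s$ in $\bar f$. Thus $\bar f=\bar p^{\,s}\bar w$, where $\bar w$ is invariant and coprime to $\bar p$. Choose a finite set $F$ such that $f=p^sw$ off $F$. For every $\gamma\in G$,
$$p^sw=(\gamma p)^s(\gamma w)\quad\text{off }F\cup\gamma F .$$
Lemma 5 gives $p=\gamma p$ off $F\cup\gamma F$, and Lemma 3 gives $\bar p\in A^G$.

Finally, $\bar p$ is prime in $A^G$. Suppose it divides $ab$, with $a,b\in A^G$. One of its prime factors in $R$ divides $a$ or $b$, say $a$. Since $a$ is invariant, every prime in the orbit divides $a$. So $\bar p$ divides $a$ in $R$, and by Lemma 4 also in $A^G$.

Up to a scalar, $f$ is a product of powers of such orbit products. So every nonzero nonunit of $A^G$ is a product of primes. ∎

### A.4 Proofs of Facts

Fact 1 is quoted from [13].

*Proof of Fact 2.* For $h\in V_k$ and a team $C$ of size $m\ge k$,
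$$(e^{m-k}h)(C)=(m-k)!\sum_{S\subseteq C,\ |S|=k}h(S).$$
Let $\omega^{(k)}\in V_k$ collect the weights of size $k$ of a CGA of order $m-1$. On teams of size $m$, this CGA equals $\sum_{k<m}e^{m-k}\omega^{(k)}/(m-k)!$, which lies in $eA$. Conversely, if $f=eu$ with $u\in V_{m-1}$, take $\omega_S=u(S)$. ∎

*Proof of Fact 3.* The case $k=0$ is clear. For $k\ge1$, the support of $e$ contains at least $2k+1>c(1,k)$ disjoint singletons, so Theorem 1 applies. ∎
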